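# Optimal Per-Core Assignment of Priorities and Preemption Thresholds in Polynomially Many Schedulability Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Preemption thresholds help a fixed-priority system meet its deadlines with few nested preemptions, and hence with little stack or scratch-pad memory. The best thresholds for a given priority order are easy to find. When the priorities must also be chosen, the known exact methods rely on exponential search, even if memory is ignored.

This paper solves the joint problem for $n$ sporadic tasks on one core with at most $n^3$ single-task schedulability tests. We prove that if any assignment passes the test, then one passes that permits only those preemptions that *every* passing assignment permits, whatever its priority order. Our algorithm finds this assignment, which minimizes memory for all task footprints at once. For conventional tasks with integer timing, arbitrary deadlines and distinct priorities, the test is exact, so optimality holds for actual schedulability.

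For partitioned 3-phase tasks, optimality is relative to a response-time analysis whose bound on bus delays does not depend on the assignment. Core priorities on the bus can then be chosen optimally as well. If the bound instead uses the response times of remote tasks, the problem is NP-hard on two cores, even when each test takes polynomial time.

**Keywords:** preemption thresholds, optimal priority assignment, 3-phase model, local memory

## 1 Introduction

Phased execution makes multi-core timing predictable by separating computation from accesses to shared memory [1, 2]. A 3-phase task loads its code and data into a core-local memory, computes there, and writes its results back. If preempted jobs stay in local memory, every nested preemption takes up more of it. A design must therefore permit enough preemptions to meet its deadlines, but few enough to fit. The same conflict arises for conventional tasks that share a stack [3].

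Preemption thresholds [4] control this trade-off. Each task has a nominal priority, which it uses to start, and a threshold, which other tasks must exceed to preempt it. Thilakasiri and Becker [5] brought thresholds to 3-phase tasks, developed timing and memory analyses, and reported large memory savings. They use rate-monotonic priorities and select thresholds greedily. When that procedure fails, the designer still does not know whether some other assignment would fit the platform.

The obstacle is a circular dependency that exists even on one core. Audsley's algorithm [6] assigns priorities from the bottom up, because the timing of a task depends only on the set of tasks above it. With thresholds, the timing of a task also depends on which of those tasks preempt it. That in turn depends on how much blocking they tolerate, and so on their order, which has not been chosen yet. The joint problem dates from 1999 [4]. To our knowledge, no solution with polynomially many schedulability tests has been given.

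We resolve the dependency by showing that whenever a bottom-up assignment gets stuck, it exposes preemptions that no solution can avoid. Collecting these preemptions is enough to find a solution.

The contributions are as follows.

- **A least preemption relation.** Among the assignments for one core that pass the test of Section 4, one has a preemption relation contained in those of all the others. We find it, or show that no assignment passes, with at most $n^3$ tests. If preemption depth $d$ is achievable, $dn^2$ tests suffice (Theorem 7).
- **Minimum memory.** This assignment minimizes the memory requirement over all priorities and thresholds that pass the test (Corollary 8). For conventional tasks with distinct priorities, it is optimal for actual schedulability and actual peak memory (Corollary 9).
- **Multi-core systems.** For a given mapping of 3-phase tasks and a deadline-based bound on bus delays, we assign core priorities, task priorities and thresholds optimally (Theorem 10). With the response-time-based bound of [5], the problem is NP-hard (Theorem 11).
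- **The cost of fixing priorities first.** With constrained deadlines, rate-monotonic and deadline-monotonic priorities can need $(n-1)/2$ times the optimal memory, even with their best thresholds (Proposition 12).

## 2 Related Work

Wang and Saksena [4, 7] analyzed preemption threshold scheduling and showed how to select thresholds for given priorities. Regehr [8] and Keskin et al. [9] corrected and refined the response-time analysis. For a fixed priority order, Chen et al. [10] characterized the feasible thresholds, and Ghattas and Dean [11] showed that the maximal ones minimize stack usage. Theorem 7 shows that such an extremal solution still exists when the priority order is free.

For the joint problem, Wang and Saksena used branch-and-bound, and simulated annealing was applied in [7, 8]. The closest exact method is that of Hatvani et al. [12], which prunes a backtracking search but has no polynomial bound. Zeng et al. [13] developed synthesis algorithms for reducing stack and communication memory. Davis et al. [14] survey priority assignment in general.

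Polynomially many tests are known to suffice under other preemption models. Audsley [6] treated preemptive scheduling, George et al. [15] non-preemptive scheduling, and Davis and Bertogna [16] deferred preemption. We use two ideas from this line of work. One is bottom-up assignment. The other is the observation behind [15] that a task does no more harm by blocking than by having a higher priority. Stating our requirements as conditions on the test follows Davis and Burns [17].

Our multi-core model is the core-priority scheme of Schwäricke et al. [18], as combined with thresholds in [5]. Like the works above, we measure cost in schedulability tests, since a single exact fixed-priority test is already NP-hard for binary-encoded parameters [19].

## 3 System Model

The platform has $m$ cores, each with a private local memory, and one shared bus. The mapping of tasks to cores is given. Time is discrete, and slot $t$ is the interval $[t,t+1)$. Until Section 7 we consider a single core. Its task set is $\Gamma$, with $n=|\Gamma|$, and we identify tasks with their indices. The maximum of an empty set is $0$.

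### 3.1 Application Model

Task $i$ is sporadic, with minimum inter-arrival time $T_i$, relative deadline $D_i$ and memory footprint $M_i\ge0$. Deadlines may exceed inter-arrival times. Each job has a read, an execution and a write phase, which need at most $C_i^r$, $C_i^e$ and $C_i^w$ slots. Their sum is $C_i$. Timing parameters are integers, and every job needs at least one slot. A task is *conventional* if $C_i^r=C_i^w=0$.

### 3.2 Execution Model

A *configuration* gives each task an integer nominal priority $P_i$ and a threshold $\theta_i\ge P_i$. Larger values mean higher priority. A job *starts* in the first slot in which it makes progress. Its current priority is $P_i$ before it starts and $\theta_i$ afterwards. Jobs of the same task are served in release order.

If a job is part-way through a read or write phase, the core selects it. Otherwise the core selects a pending job of highest current priority, and breaks ties in favor of started jobs. A slot is *stalled* if the selected job needs the bus and does not get it.

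We assume a non-decreasing function $I\ge0$, the same for all configurations of the core, such that any $t$ consecutive slots contain at most $I(t)$ stalled slots. For conventional tasks, $I=0$. Section 7 gives such a function for 3-phase tasks. A configuration is *schedulable* if no job can miss its deadline.

A job occupies local memory from its start to its completion. A *preemption chain* is a sequence of tasks $j_1,\dots,j_k$ with $\theta_{j_l}<P_{j_{l+1}}$ for all $l<k$. As in [5], the *memory requirement* of a configuration is the largest total footprint of a chain. Its *depth* is the largest number of tasks in a chain.

## 4 Background on the Response Time Analysis

The analysis in this section is that of [5, 8, 9], written in discrete time and with a general stall bound. We include its proof for completeness, and then isolate the two properties that the algorithm needs.

### 4.1 Task Categorization

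For a given configuration, define
$$A_i=\{h\ne i: P_h\ge P_i\},\qquad H_i=\{h:P_h>\theta_i\}\subseteq A_i .$$
Tasks in $A_i$ can delay the start of task $i$, and tasks in $H_i$ can also preempt it. We call the family $(H_i)_{i\in\Gamma}$ the *preemption relation*.

Task $j$ is a *blocker* of $i$ if $P_j<P_i\le\theta_j$. Let $b_j=C_j-1$, and let $B_i$ be the largest $b_j$ over the blockers of $i$. For $j\ne i$, exactly one of the following holds:
$$j\in A_i,\qquad j\text{ is a blocker of }i,\qquad \theta_j<P_i. \tag{1}$$
A superscript, as in $H_i^X$, names the configuration when needed.

### 4.2 The Schedulability Test

The test takes a task $i$, sets $H\subseteq A\subseteq\Gamma\setminus\{i\}$ and an integer $B\ge0$. To include blocking by memory phases, put
$$\nu_j=\max(C_j^r,C_j^w,1)-1,\qquad \hat B=\max\Big(B,\ \max_{j\in\Gamma\setminus(A\cup\{i\})}\nu_j\Big).$$
Write $W_V(t)=\sum_{h\in V}\lceil t/T_h\rceil C_h$. The active period, and the start and finish times of the $k$-th job within it, are bounded by the integers
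$$L=\min\{t\ge1:\ \hat B+W_{A\cup\{i\}}(t)+I(t)\le t\}, \tag{2}$$
$$s_k=\min\{t\ge0:\ \hat B+(k-1)C_i+W_A(t+1)+I(t+1)\le t\}, \tag{3}$$
$$f_k=\min\{t\ge s_k+C_i:\ \hat B+kC_i+W_{A\setminus H}(s_k+1)+W_H(t)+I(t)\le t\}. \tag{4}$$
If $L$ exists and $k\le\lceil L/T_i\rceil$, then $t=L-C_i$ satisfies (3) and $t=L$ satisfies (4). Hence $s_k$ and $f_k$ exist, and $f_k\le L$.

We write $\mathrm{ok}(i,A,H,B)$ if $L$ exists and $f_k\le(k-1)T_i+D_i$ for all $1\le k\le\lceil L/T_i\rceil$. One evaluation of this predicate is one *test*. A configuration is *valid* if $\mathrm{ok}(i,A_i,H_i,B_i)$ holds for every task $i$.

**Lemma 1.** *Every valid configuration is schedulable. For conventional tasks with distinct nominal priorities, every schedulable configuration is valid.*

*Proof.* Take a valid configuration and a job $J$ of task $i$. Call the jobs of $A_i\cup\{i\}$ *level-$i$ jobs*. Call a time *clear* if all level-$i$ jobs released before it are complete. Let $0$ be the last clear time at or before the release of $J$, and let $e$ be the next one (possibly $\infty$). A level-$i$ job is pending in every slot of $[0,e)$, so no job of lower nominal priority starts there.

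Among the lower-priority jobs that are started and unfinished at time $0$, consider the one that started last, say of task $j$. The others have thresholds below $P_j$ and are not part-way through a memory phase, so they do not run in $[0,e)$. The job of $j$ runs for at most $b_j$ slots if $j$ is a blocker, and for at most $\nu_j$ slots otherwise. Thus all but at most $\hat B$ slots of $[0,e)$ are stalled or serve level-$i$ jobs.

If $e>L$, some level-$i$ work released before $L$ is unfinished at $L$. The number of slots in $[0,L)$ is then less than $\hat B+W_{A_i\cup\{i\}}(L)+I(L)\le L$, which is impossible. So $J$ is the $k$-th job of task $i$ since time $0$ for some $k\le\lceil L/T_i\rceil$, and it is released no earlier than $(k-1)T_i$.

By (3), stalls and other jobs cannot fill all of the slots $0,\dots,s_k$ while $J$ waits. Hence $J$ starts by slot $s_k$. Jobs of $A_i\setminus H_i$ released after that slot wait for $J$ to complete. By (4) and the same counting, $J$ completes by $f_k$, and so meets its deadline.

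For the converse, let the tasks be conventional with distinct priorities, and suppose task $i$ fails the test. If $L$ does not exist, then the utilization of $A_i\cup\{i\}$ exceeds $1$, or it equals $1$ and $B_i>0$. In both cases the total utilization exceeds $1$, so a deadline can be missed.

Otherwise, release the longest blocker of $i$, if there is one, at time $-1$. Release the tasks of $A_i\cup\{i\}$ periodically from time $0$, and let every job take its worst-case time. Let the $k$-th job of $i$ start in slot $\sigma$ and complete at time $\varphi$.

By time $\sigma$, the blocker, the earlier jobs of $i$, and all jobs of $A_i$ released at or before $\sigma$ are complete. So $\sigma$ satisfies (3), and $\sigma\ge s_k$. By time $\varphi\ge\sigma+C_i$, all jobs of $H_i$ released before $\varphi$ are also complete. So $\varphi$ satisfies (4), and $\varphi\ge f_k$. The job whose index $k$ violates the test therefore misses its deadline. ∎

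### 4.3 Two Properties of the Test

**Lemma 2.** *Suppose $\mathrm{ok}(i,A,H,B)$ holds.*

- **(M)** *If $A'\subseteq A$, $H'\subseteq H\cap A'$ and $0\le B'\le B$, then $\mathrm{ok}(i,A',H',B')$ holds.*
- **(X)** *If $j\in A$, then $\mathrm{ok}(i,A\setminus\{j\},H\setminus\{j\},b_j)$ holds.*

*The test also remains satisfied if $I$ is decreased pointwise.*

*Proof.* Let $A'\subseteq A$ and $H'\subseteq H\cap A'$, and put $\Delta=\sum_{h\in A\setminus A'}C_h$. We show that $\mathrm{ok}(i,A',H',B')$ holds for every $B'\le B+\Delta$ and every stall bound $I'\le I$. This covers all three claims, since $b_j\le C_j$.

Because $\nu_h\le C_h$, we have $\hat B'\le\hat B+\Delta$. Each removed task $h$ contributed at least $C_h$ to the workload terms in each of (2)–(4), which pays for this increase. Hence $L'\le L$ and $s_k'\le s_k$.

Now evaluate the new inequality (4) at $t=f_k$, noting that $f_k\ge s_k+C_i\ge s_k+1$. A task in $H'$ contributes as much as before. A task $h\in A'\setminus H'$ contributes $\lceil(s_k'+1)/T_h\rceil C_h$, which is at most its old contribution whether or not $h\in H$. Hence $f_k'\le f_k$. ∎

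Property (M) is monotonicity. Property (X) allows a higher-priority task to be exchanged for a blocker. The proof also applies to the slightly larger blocking terms $b_j=C_j$ and $\nu_j=\max(C_j^r,C_j^w)$ used in [5].

## 5 Selecting Priorities and Preemption Thresholds

This section uses nothing about the test except (M) and (X). We first identify preemptions that cannot be avoided, then present the algorithm, and finally prove it optimal.

### 5.1 Identifying Unavoidable Preemptions

An *estimate* is a family $G=(G_i)_{i\in\Gamma}$ with $G_i\subseteq\Gamma\setminus\{i\}$. It records the tasks that are so far known to preempt each task $i$. Inclusions between families are taken componentwise.

**Definition 3 (Tight set).** A non-empty set $K\subseteq\Gamma$ is *$(G,B)$-tight* if $\mathrm{ok}(i,K\setminus\{i\},G_i\cap K,B)$ fails for every $i\in K$.

In words, no member of $K$ can take the lowest priority within $K$ while suffering blocking $B$. By (M), a $(G,B)$-tight set is also $(G',B)$-tight whenever $G\subseteq G'$.

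**Lemma 4.** *Let $K$ be $(G,b_j)$-tight with $j\notin K$. Suppose $i\in K$ and $\mathrm{ok}(i,A,H,B)$ holds, where $A\supseteq K\setminus\{i\}$ and $H\supseteq G_i\cap K$. Then $B<b_j$ and $j\notin A$.*

*Proof.* If $B\ge b_j$, then (M) gives $\mathrm{ok}(i,K\setminus\{i\},G_i\cap K,b_j)$, contradicting tightness. If $j\in A$, then (X) gives $\mathrm{ok}(i,A\setminus\{j\},H\setminus\{j\},b_j)$. Since $j\notin K$, (M) yields the same contradiction. ∎

**Lemma 5.** *Let $X$ be a valid configuration and let $G\subseteq H^X$.*

*(a) No set is $(G,0)$-tight.*

*(b) If $K$ is $(G,b_j)$-tight and $j\notin K$, then $K\subseteq H_j^X$.*

*Proof.* Let $K$ be non-empty, and let $i\in K$ have the lowest nominal priority within $K$ under $X$. Then $A_i^X\supseteq K\setminus\{i\}$ and $H_i^X\supseteq G_i\cap K$, and $\mathrm{ok}(i,A_i^X,H_i^X,B_i^X)$ holds. Part (a) follows from (M).

For (b), Lemma 4 shows that $j$ is not a blocker of $i$ and is not in $A_i^X$. By (1), $\theta_j<P_i$. Every task of $K$ has priority at least $P_i$, and so belongs to $H_j^X$. ∎

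### 5.2 The Assignment Algorithm

Algorithm 1 works in *passes*. A pass assigns priorities from the bottom up, with $R$ holding the tasks not yet placed. A placed task stays in the *open* set $O$, and blocks every task placed after it, until it is *closed* by fixing its threshold. The pass closes a task only when no task can be placed, and it then closes the longest one.

When a task is placed, the tasks that will preempt it are not yet known. The pass therefore uses the preemption relation of the previous pass as an estimate. The algorithm stops when the estimate is reproduced.

**Algorithm 1: Joint assignment of priorities and thresholds**

```
 1  G_i ← ∅ for all i ∈ Γ
 2  loop                                                  ▷ one pass
 3      R ← Γ;  O ← ∅;  p ← 0
 4      while R ≠ ∅
 5          B ← max{ b_j : j ∈ O }
 6          if some i ∈ R satisfies ok(i, R∖{i}, G_i ∩ R, B)
 7              p ← p+1;  P_i ← p;  move i from R to O    ▷ place i
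 8          else if O ≠ ∅
 9              choose j ∈ O with b_j = B
10              θ_j ← p;  remove j from O                 ▷ close j
11          else return Fail
12      θ_j ← n for all j ∈ O
13      H_j ← { h : P_h > θ_j } for all j ∈ Γ
14      if H = G return (P, θ)
15      G ← H
```

The choices in lines 6 and 9 are arbitrary. The next lemma shows that they do not affect the resulting preemption relation.

**Lemma 6.** *A pass with estimate $G$ makes at most $n^2$ tests. If it fails, some set is $(G,0)$-tight. Otherwise it builds a configuration $Y$ with distinct priorities such that, for all tasks $i$ and $j$:*

*(a) $\mathrm{ok}(i,A_i^Y,G_i\cap A_i^Y,B_i^Y)$ holds.*

*(b) $H_j^Y$ is empty or $(G,b_j)$-tight.*

*(c) $H_j^Y$ contains every $(G,b_j)$-tight set $K$ with $j\notin K$.*

*Proof.* An iteration of the while loop makes at most $|R|$ tests. For each value of $|R|$, at most one iteration places a task or fails. These iterations make at most $n(n+1)/2$ tests in total. The $c$-th closing iteration comes after at least $c$ placements, so it makes at most $n-c$ tests. Closing iterations thus add at most $n(n-1)/2$ tests, for a total of $n^2$.

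If the pass fails, then $B=0$ and the current set $R$ is $(G,0)$-tight. Assume from now on that it does not fail.

(a) When $i$ is placed, $R\setminus\{i\}$ is exactly $A_i^Y$. A task placed earlier receives a threshold of at least $P_i$ exactly when it is still open at that moment. So $O$ is the set of blockers of $i$, and $B=B_i^Y$. The claim is the test that succeeded in line 6.

(b) If $j$ receives its threshold in line 12, then $H_j^Y=\emptyset$. Otherwise $H_j^Y$ is the set $R$ at the moment $j$ is closed. At that moment $B=b_j$ and line 6 has failed, so $R$ is $(G,b_j)$-tight.

(c) Let $i$ be the first task of $K$ to be placed. At that moment $R\supseteq K$. Lemma 4, applied to the successful test, gives $B<b_j$ and $j\notin R$. So $j$ has been placed and is no longer open. It was therefore closed before $i$ was placed, while $R$ still contained $K$. Hence $K\subseteq H_j^Y$. ∎

### 5.3 Optimality

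**Theorem 7.** *Consider $n$ tasks on one core and any test satisfying (M) and (X), in particular the test of Section 4.*

1. *If no valid configuration exists, Algorithm 1 returns Fail.*
2. *Otherwise it returns a valid configuration $Y$ with distinct priorities such that*
$$H_j^Y\subseteq H_j^X\quad\text{for every task } j \text{ and every valid configuration } X.$$
3. *It makes at most $n^3$ tests. If a valid configuration of depth $d$ exists, it makes at most $dn^2$ tests.*

*Proof.* Let $G^0$ be the empty estimate. If pass $t$ does not fail, let $Y_t$ be the configuration it builds and $G^t$ its preemption relation. Pass $t$ uses the estimate $G^{t-1}$.

*The estimates grow.* Clearly $G^0\subseteq G^1$. Suppose $G^{t-1}\subseteq G^t$ and pass $t+1$ does not fail. A non-empty $G_j^t$ is $(G^{t-1},b_j)$-tight by Lemma 6(b), and hence $(G^t,b_j)$-tight. It does not contain $j$, so Lemma 6(c) gives $G_j^t\subseteq G_j^{t+1}$.

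*The estimates contain only unavoidable preemptions.* Let $X$ be valid. We have $G^0\subseteq H^X$. Suppose $G^{t-1}\subseteq H^X$. By Lemma 5(a) and Lemma 6, pass $t$ does not fail. By Lemmas 6(b) and 5(b), $G^t\subseteq H^X$. So if a valid $X$ exists, no pass fails and
$$G^t\subseteq H^X\quad\text{for every pass } t. \tag{5}$$

*A returned configuration is valid.* If $Y_t$ is returned, then $G_i^{t-1}=H_i^{Y_t}\subseteq A_i^{Y_t}$ for every $i$. Lemma 6(a) then states exactly that $Y_t$ is valid.

*The number of passes.* We claim that if $G_j^t\ne G_j^{t-1}$, then $Y_t$ has a preemption chain of $t+1$ tasks that begins with $j$. For $t=1$ this holds because $G_j^1$ is non-empty.

For $t>1$, the set $K=G_j^t$ strictly contains $G_j^{t-1}$ and is $(G^{t-1},b_j)$-tight. Tightness of $K$ depends only on the estimates of its own members. If $G_i^{t-1}=G_i^{t-2}$ held for all $i\in K$, then $K$ would be $(G^{t-2},b_j)$-tight. Lemma 6(c) would then give $K\subseteq G_j^{t-1}$, a contradiction.

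So the estimate of some $i\in K$ changed in pass $t-1$. By induction, $i$ begins a chain of $t$ tasks in $Y_{t-1}$. This is also a chain in $Y_t$, because $G^{t-1}\subseteq G^t$. Prepending $j$ proves the claim.

Pass $t+1$ is executed only if $G^t\ne G^{t-1}$, and hence only if $Y_t$ has a chain of $t+1$ tasks. The tasks of a chain are distinct, so there are at most $n$ passes. By (5), the chain is also a chain of every valid configuration, so there are at most $d$ passes if one has depth $d$. Together with Lemma 6 this proves part 3.

Since the algorithm terminates and returns only valid configurations, part 1 follows. Part 2 follows from (5). ∎

**Example.** Take the three conventional tasks of [4], with $(C,T,D)$ equal to $(20,70,50)$, $(20,80,80)$ and $(35,200,100)$. The first pass can place task 3 and then task 2. Task 1 does not tolerate blocking $b_3=34$, so task 3 is closed. Task 1 is then placed with blocking $b_2=19$.

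The second pass tests task 3 with $G_3=\{1\}$, obtains $f_1=95\le100$, and reproduces the relation. The result is $P=(3,2,1)$ and $\theta=(3,3,2)$. Its only preemption is that of task 3 by task 1, and no priority order avoids it.

## 6 Memory Requirement Analysis

Algorithm 1 never reads the footprints, yet it minimizes memory.

**Corollary 8.** *Under the assumptions of Theorem 7, the returned configuration $Y$ minimizes, over all valid configurations, every cost that is a non-decreasing function of the preemption relation. In particular, it simultaneously minimizes the memory requirement for every choice of footprints, the depth, and the number of groups needed to partition the tasks into mutually non-preemptive groups.*

*Proof.* The first claim is immediate from Theorem 7(2). For any valid $X$, every chain of $Y$ is a chain of $X$, and tasks that are mutually non-preemptive under $X$ are so under $Y$. This gives the three special cases. ∎

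Requirements of the form "task $h$ must not preempt task $j$", as used to protect shared data, are covered as well. If any valid configuration meets a set of such requirements, then $Y$ does.

For conventional tasks, optimality does not depend on the analysis.

**Corollary 9.** *For conventional sporadic tasks on one core, with integer timing and arbitrary deadlines, Algorithm 1 finds a schedulable configuration whenever one with distinct priorities exists. Among all such configurations, its result has the smallest worst-case run-time memory usage. If the total utilization is at most $1-\varepsilon$ for a fixed $\varepsilon>0$, the algorithm runs in pseudo-polynomial time.*

*Proof.* By Lemma 1, a configuration with distinct priorities is valid exactly when it is schedulable. The first claim follows from Theorem 7.

Let $Y$ be the result. The jobs in memory at any time form a chain, so $Y$ never uses more than the footprint of its heaviest chain $j_1,\dots,j_k$. For $l<k$, the set $H^Y_{j_l}$ is non-empty and hence $(H^Y,b_{j_l})$-tight. Lemma 5(a), applied to $Y$, gives $b_{j_l}>0$, so $C_{j_l}\ge2$.

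Now let $X$ be any schedulable configuration with distinct priorities. The same sequence is a chain of $X$. Release one worst-case job of $j_l$ at time $l$, for $l=1,\dots,k$. Each starts at its release, and all of them are in memory during slot $k$. So $X$ can use as much memory as $Y$ ever does.

Finally, let $C_\Sigma=\sum_{i}C_i$. In every test the left side of (2) is at most $2C_\Sigma+(1-\varepsilon)t$. Hence $L\le\lceil2C_\Sigma/\varepsilon\rceil$, and all values of $k$ and $t$ needed in (3) and (4) are at most $L$. ∎

## 7 Adaptation to 3-Phase Tasks in a Multi-Core System

Under core-priority memory scheduling [5, 18], the cores are totally ordered, and in each slot the bus serves the highest core that requests it. A *system configuration* consists of this order and a configuration for each core. It is *memory-feasible* if the memory requirement of each core is at most the size of its local memory.

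### 7.1 Bounding Inter-Core Interference

Let $Q$ be the set of cores above a given core, and suppose their tasks meet all deadlines. A job of such a task $u$ that uses the bus in $[a,a+t)$ is released in $(a-D_u,a+t)$. Every stalled slot is used by one of these jobs, so
$$I_Q(t)=\sum_{u\text{ on a core of }Q}\left\lceil\frac{t+D_u}{T_u}\right\rceil(C_u^r+C_u^w) \tag{6}$$
is a stall bound. Call a system configuration *valid* if each core's configuration is valid under (6). By Lemma 1 and induction down the core order, a valid system configuration is schedulable.

### 7.2 Selecting Core Priorities

**Theorem 10.** *For a given mapping and the stall bound (6), at most $m(m+1)/2$ runs of Algorithm 1 suffice to find a valid, memory-feasible system configuration, or to establish that none exists.*

*Proof.* Call a core *admissible under $Q$* if it has a configuration that is valid with $I=I_Q$ and fits its local memory. By Corollary 8, this is decided by one run of Algorithm 1, followed by a longest-path computation in the acyclic preemption relation. By Lemma 2, a core that is admissible under $Q$ is admissible under every subset of $Q$.

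Now apply Audsley's procedure to the cores. Let $V$ be the set of cores not yet ordered. Find a core $\pi\in V$ that is admissible under $V\setminus\{\pi\}$, give it the lowest free position, and repeat. This takes at most $m(m+1)/2$ runs, and if it completes, the result is valid and memory-feasible.

Suppose it stops at a non-empty set $V$. In any core order, the lowest core $\pi$ of $V$ lies below all of $V\setminus\{\pi\}$. It is therefore not admissible under the cores above it, and no solution exists. ∎

### 7.3 Discussion

The analysis in [5] replaces $D_u$ in (6) by $R_u-C_u$, where $R_u=\max_k(f_k-(k-1)T_u)$ is the response-time bound of task $u$. This gives a smaller bound, but, as noted there, it couples the assignments of different cores. The next theorem shows that, unless P = NP, Theorem 10 has no counterpart with polynomially many tests and polynomial additional work for the coupled analysis.

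**Theorem 11.** *If $D_u$ in (6) is replaced by $R_u-C_u$, deciding whether a valid system configuration exists is NP-hard. This holds for two cores in a given order, with unlimited memory, on instances where each test takes polynomial time.*

*Proof.* We reduce from Partition [20]: given positive integers $a_1,\dots,a_N$ with sum $2Z$, decide whether some subset has sum $Z$. Write $a(E)=\sum_{u\in E}a_u$, and put $\lambda=6Z$ and $c=3\lambda Z$.

The higher core has one task $u$ for each integer, with
$$C_u^r=a_u,\quad C_u^w=0,\quad C_u=\lambda a_u,\quad T_u=D_u=c+\lambda Z+5Z-C_u .$$
The lower core has a single task $x$, with $C_x^r=1$, $C_x^w=0$, $C_x=c$ and $T_x=D_x=c+3Z$.

Every $T_u$ exceeds $\sum_hC_h=2\lambda Z$, where the sum is over the higher core. So in every configuration each task $u$ of that core passes, with
$$R_u=\hat B+\lambda\,a(A_u\cup\{u\})\le T_u .$$
Task $x$ passes exactly when $c+I(t)\le t$ for some $1\le t\le c+3Z$. In this range, task $u$ contributes $a_u$ to $I(t)$ if
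$$t+R_u\le c+\lambda Z+5Z, \tag{7}$$
and $2a_u$ otherwise. Thus $I$ has at most $N$ steps in the range, and all tests take polynomial time.

Suppose $a(E)=Z$. Use distinct priorities with the tasks of $E$ on top, and set $\theta=P$. Then $\hat B\le2Z$, so $R_u\le\lambda Z+2Z$ for all $u\in E$. At $t=c+3Z$ these tasks satisfy (7). Hence $I(t)\le3Z$, and $x$ passes.

Conversely, suppose $c+I(t)\le t\le c+3Z$, and let $E$ be the set of tasks satisfying (7). Since $I(t)=4Z-a(E)\le3Z$, we have $a(E)\ge Z$. A task $u$ of lowest priority in $E$ has $R_u\ge\lambda\,a(E)$. As $t\ge c$, inequality (7) gives $\lambda\,a(E)\le\lambda Z+5Z<\lambda(Z+1)$. Hence $a(E)=Z$. ∎

## 8 Evaluation

We compare joint assignment with the practice of fixing priorities first. The comparison is analytical and concerns the worst case. No two configurations differ in memory requirement by more than a factor of $n$, so the following gap is the largest possible up to a constant factor.

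**Proposition 12.** *For every $k\ge1$ there are $n=2k+1$ conventional tasks, with constrained deadlines and unit footprints, for which Algorithm 1 needs one unit of memory. Rate-monotonic and deadline-monotonic priorities can also schedule these tasks, but need at least $k$ units under every schedulable choice of thresholds.*

*Proof.* Task $z$ has $C=2$ and $T=D=5$. For $l=1,\dots,k$, task $x_l$ has $C=2$ and $D=5l+1$, and task $y_l$ has $C=1$ and $D=5l+2$. Each $x_l$ and $y_l$ has $T=D+5k$.

Blocking is at most $1$, so $t=5k+3$ always satisfies (2). Hence only one job of each $x_l$ and $y_l$ matters. In both orders below, $z$ is on top and passes. For any other task, let $w$ be its blocking plus the execution times of the tasks above it other than $z$. Equation (3) gives
$$s_1=w+2(\lfloor w/3\rfloor+1).$$

First take the order $z,y_1,x_1,\dots,y_k,x_k$, from highest to lowest, without preemption. Both $x_l$ and $y_l$ have $w\le3l-1$, so $s_1\le5l-1$ and $f_1\le5l+1$. This configuration is valid and has depth $1$. By Corollary 8, Algorithm 1 needs one unit.

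The rate-monotonic and deadline-monotonic order is $z,x_1,y_1,\dots,x_k,y_k$. With $\theta=P$ it is valid, because $L\le5l$ for both $x_l$ and $y_l$. If $x_{l+1}$ is a blocker of $y_l$, however, then $y_l$ has $w=3l$. This gives $s_1=5l+2$ and $f_1>5l+2$, so by Lemma 1 the configuration is not schedulable.

Every schedulable choice of thresholds therefore has $\theta_{x_{l+1}}<P_{y_l}<P_{x_l}$ for all $l<k$. Then $x_k,\dots,x_1$ is a chain of $k$ tasks. ∎

## 9 Conclusions and Future Work

On one core, and for any test with the monotonicity and exchange properties, a task set that has a valid configuration has a least valid preemption relation. At most $n$ bottom-up passes find it. This gives an optimal joint assignment of priorities and thresholds with minimum memory. The result is exact for conventional tasks with distinct priorities. For partitioned 3-phase tasks under core-priority memory scheduling, it holds relative to the deadline-based analysis.

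Three directions remain open. The task-priority bus analysis of [5] is not covered, because its bus delays depend on the priorities being assigned. Cache-related preemption delays are not modeled. Finally, the mapping of tasks to cores is taken as given, although a mapping algorithm could use Algorithm 1 to decide whether a candidate set of tasks fits a core.
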